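# A Sharp Fan-In Threshold for Depth Degeneracy in Infinitely Wide Sparse ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-free pruning methods such as PHEW produce wide networks with few connections per unit, while the kernel theory that motivates them assumes unbounded fan-in. We determine the large-depth behavior of bias-free random ReLU networks whose mean fan-in stays bounded. We send the width to infinity first, keep a dense frozen Gaussian input layer, and draw the other weights from a regular symmetric density. There is an explicit critical mean fan-in $k_c$, about $4.149$ for Gaussian weights and $3.052$ for the weights selected by PHEW.

Above $k_c$, the angle between two inputs after $L$ layers is asymptotic to $3\pi/((1-q)L)$ with an explicit $q$, and the normalized Neural Tangent Kernel (NTK) between distinct inputs tends to $1/4$. At $k_c$, the angle is $L^{-1/4+o(1)}$. Below $k_c$, the angle does not tend to zero, and the normalized NTK converges to a continuous kernel that is universal on compact subsets of an open hemisphere. When units sample their parents independently, the first angle law already holds at polynomial width, whereas approaching the limit below $k_c$ requires width exponential in the depth.

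## 1 Introduction

A network can be pruned before any training data is seen. SynFlow (Tanaka et al., 2020) and SynFlow-L2 (Gebhart et al., 2021) do so by scoring input-output paths. Gebhart et al. relate these scores to the NTK (Jacot et al., 2018) through the *path kernel*, whose trace serves as a predictor of convergence speed. Patil and Dovrolis (2021) observed that maximizing this trace makes layers narrow. Their method, PHEW, keeps the edges visited by weight-biased random walks, which preserves the width and lowers the fan-in instead.

Our goal is to find the kernel of such a network when it is deep. For dense ReLU networks the answer is known and unfavorable. Iterating the arc-cosine kernel (Cho and Saul, 2009) shrinks the angle between any two inputs to about $3\pi/L$ (Hayou et al., 2019). The normalized NTK between distinct inputs tends to $1/4$, so the limiting kernel cannot generalize (Huang et al., 2020; Xiao et al., 2020). This is called *depth degeneracy*. Hanin and Nica (2020) and Jakub and Nica (2024) study dense networks that are deep relative to their width.

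The closest work on sparse networks lets the fan-in grow with the width. Yang and Wang (2023) show that random pruning at a fixed density leaves the limiting NTK unchanged after rescaling. Pham et al. (2026) describe pruning methods through graphon limits. At bounded fan-in the pre-activations are no longer Gaussian, and the covariance of one layer does not determine that of the next.

In this work, we first show that the dense laws survive down to an explicit critical fan-in, with the depth reduced by an explicit factor. We then show that they fail at that fan-in, where a different exponent appears, and that depth degeneracy disappears below it. Finally, we compute the threshold for PHEW and for its unbiased variant, and we bound the width needed to observe the limit.

For a single input, the threshold is the classical one for multiplicative cascades and polymers on trees (Kahane and Peyrière, 1976; Biggins, 1977; Derrida and Spohn, 1988). We use the standard tools of that subject, including size-biased paths and Gaussian scale-mixture limits (see Bassetti et al., 2011). Our contribution is the analysis of two inputs, for which the recursion is nonlinear.

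## 2 Background

### 2.1 Sparse networks at infinite width

Inputs $x$ are unit vectors. A unit in layer $0$ has pre-activation $Z_0(x)=G\cdot x$, where $G$ is standard Gaussian. This layer is dense and is not trained. It is followed by $L$ sparse layers.

As the width of a sparse random network grows at fixed depth, the ancestors of a unit form a tree. We therefore define the infinite-width network by

$$
Z_{l+1}(x)=\sum_{i=1}^{K}w_i\,X_l^{(i)}(x),\qquad X_l(x)=\max(Z_l(x),0). \tag{1}
$$

The fan-in $K$, the weights $w_i$ and the copies $X_l^{(i)}$ of $X_l$ are independent. Section 4 identifies $K$ and $w$ for PHEW. We make two assumptions throughout.

**1.** $K\ge1$ and $\mathbb E e^{tK}<\infty$ for all $t$. We write $k=\mathbb EK$ and $g(u)=\mathbb Eu^K$.

**2.** The weights have a continuous symmetric density $f$, with $f(u)\le Ce^{-c|u|}$ everywhere and $f(u)\ge c|u|$ on $[-1,1]$, for some $c,C>0$. Their variance is $\sigma^2=2/k$.

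By homogeneity, the choice of variance does not affect normalized kernels.

### 2.2 Forward kernel, NTK and path kernel

The forward kernel is $\Sigma_L(x,x')=\mathbb E[Z_L(x)Z_L(x')]$. Its diagonal equals $1$, and we set $\theta_L=\arccos\Sigma_L(x,x')$.

Let $T_l$ be the inner product of the gradients of $Z_l(x)$ and $Z_l(x')$ with respect to the standardized weights $w/\sigma$. Then $T_0=0$ and

$$
T_{l+1}=\sum_{i=1}^K\Big(\sigma^2X_l^{(i)}(x)X_l^{(i)}(x')+w_i^2\,T_l^{(i)}\,\mathbb 1\{Z_l^{(i)}(x)>0,\ Z_l^{(i)}(x')>0\}\Big). \tag{2}
$$

The NTK is $\Theta_L(x,x')=\mathbb ET_L$.

The path kernel trace is the sum, over paths and over edges of each path, of the squared product of the path's other weights. For paths from layer $0$ to a unit in layer $L$, its expectation is $L2^L/\sigma^2$. After multiplication by $\sigma^22^{-L}$, this is exactly $\Theta_L(x,x)=L$, for every fan-in and weight distribution.

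### 2.3 The path cascade

Attach an independent fair coin $\chi\in\{0,1\}$ to each edge of the tree. For a vertex $v$ at distance $j$ from the root, let $P_v$ be the product of $\chi w$ along the path to $v$. Put

$$
M_j=\sum_{|v|=j}P_v^2,\qquad \lambda(s)=\frac k2\,\mathbb E|w|^s .
$$

Then $M_j$ is a martingale with mean $1$, and $\mathbb E\sum_{|v|=j}|P_v|^s=\lambda(s)^j$ for $s>0$.

For a symmetric real variable $Z$, the variables $w\max(Z,0)$ and $w\chi Z$ have the same law. Hence $Z_j(x)$ is distributed as $\sqrt{M_j}$ times an independent standard Gaussian.

Define the **critical fan-in**

$$
k_c=2\exp\big(\mathbb E[V\log V]\big)>2,\qquad V=w^2/\sigma^2 .
$$

It depends only on the shape of the weight distribution. We have $\lambda(2)=1$ and $\lambda'(2)=\frac12\log(k_c/k)$.

## 3 Depth degeneracy at bounded fan-in

For $k>2$, let $p$ be the unique solution in $(0,1/2]$ of $2p=1-g(1-p)$, and let $q=g'(1-p)/k$. The number $p$ is the limiting probability that a unit is active. For constant fan-in, $q=(1-p)^{k-1}$.

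**Theorem 1:** *Under Assumptions 1 and 2, the following hold for all unit vectors $x\neq x'$ as $L\to\infty$.*

*(a) If $k>k_c$, then*
$$
\theta_L\sim\frac{3\pi}{(1-q)L},\qquad \frac{\Theta_L(x,x')}{L}\to\frac14 .
$$

*(b) If $k=k_c$, then $\theta_L=L^{-1/4+o(1)}$.*

*(c) If $k<k_c$, there is a continuous kernel $\Sigma_\infty$ such that, uniformly in the inputs,*
$$
|\Sigma_L-\Sigma_\infty|\le Ce^{-cL},\qquad |\Theta_L-L\Sigma_\infty|\le C .
$$
*Moreover $\Sigma_\infty(x,x')<1$. On every compact subset of an open hemisphere, $\Sigma_\infty$ is universal: its reproducing kernel Hilbert space is dense in the continuous functions.*

The kernel changes only at units that are active for one input and inactive for the other. Above $k_c$, many paths contribute to each unit, and the pair of pre-activations approaches a Gaussian scale mixture. Such a mixture has the same angular distribution as a Gaussian, which explains the dense constants. A unit with only one active parent creates no new disagreement, which explains the factor $1-q$.

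The main difficulty in (a) is that disagreement is a rare event, so convergence in distribution does not determine its rate. Lemma 4 supplies the missing density bound. It views the two pre-activations as the endpoints of an interval, which the ReLU cuts at zero.

Below $k_c$, the kernel is carried by rare paths whose signal outgrows all side inputs. These paths act like skip connections. At $k_c$, the log-amplitude of such a path is a centered random walk, which stays high for $L$ steps with probability of order $L^{-1/2}$.

### 3.1 Effect on generalization

Take distinct inputs $x_1,\dots,x_N$ in an open hemisphere, with labels $y_i$, and consider the kernel interpolant for $\Theta_L$.

If $k>k_c$, the normalized Gram matrix tends to $\frac34I+\frac14\mathbf 1\mathbf 1^T$. The prediction at every other input therefore tends to the constant $\sum_iy_i/(N+3)$.

If $k<k_c$, the limiting Gram matrix is positive definite. The predictor then converges uniformly to the interpolant for the universal kernel $\Sigma_\infty$.

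### 3.2 Effect of finite width

Consider a network with $n$ units per layer. Each unit independently draws $K$, samples $K$ parents uniformly with replacement, and draws its weights. Let $\mathbf X_L(x)\in\mathbb R^n$ be the activations of layer $L$.

**Proposition 1:** *(a) If $k>k_c$, there is a constant $b$ with the following property. For $x\ne x'$, $n\ge L^b$ and $L\to\infty$,*
$$
L\cdot\angle\big(\mathbf X_L(x),\mathbf X_L(x')\big)\to\frac{3\pi}{1-q}\quad\text{in probability.}
$$
*(b) If $k<k_c$, there is $c>0$ such that $n\le e^{cL}$ implies $\frac2n\|\mathbf X_L(x)\|^2\to0$ in probability, although its mean is $1$.*

**Summary:** The path kernel trace gives the diagonal of the NTK but does not detect the transition in its other entries. Above $k_c$, a deep sparse network contracts angles like a dense network of depth $(1-q)L$. Below $k_c$, the infinite-width kernel stays informative at every depth, but a finite network of the above type must be exponentially wide to approximate it.

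## 4 The threshold for PHEW

Start $\rho n$ forward walks at uniformly chosen units of layer $0$, in a Gaussian network of width $n$. Each walk chooses its next edge with probability proportional to the weight magnitude, and only visited edges are kept.

As $n\to\infty$, the number of walks through a unit becomes Poisson with mean $\rho$. A unit reached by tracing a walk backwards therefore has fan-in $K=1+\mathrm{Poisson}(\rho)$. The normalizing sums concentrate, so the selected weights become independent, with density proportional to $|u|e^{-u^2/2}$ up to scale. The last layer has mean fan-in $\rho$, which only multiplies both kernels by a constant. These standard local-limit facts are used only to identify the parameters of (1).

For PHEW, $V$ is exponential and $\mathbb E[V\log V]=1-\gamma_E$, where $\gamma_E$ is Euler's constant. For Gaussian weights, $\mathbb E[V\log V]=2-\gamma_E-\log2$. Both densities satisfy Assumption 2.

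| Network | Critical fan-in $k_c$ | Critical walks per unit |
|---|---|---|
| PHEW | $2e^{1-\gamma_E}\approx3.052$ | $\approx2.052$ |
| Unbiased walks, or reinitialized PHEW | $e^{2-\gamma_E}\approx4.149$ | $\approx3.149$ |

**Re-initialization:** When $\rho$ lies between the two critical values, redrawing the weights of a PHEW mask moves the network from case (a) to case (c). Above both values, the two networks have the same limits in (a), because $q$ does not depend on the weights.

**Constant fan-in:** With Gaussian weights, the infinite-width kernel degenerates with depth exactly when $k\ge5$. For $k=5$ we have $q\approx0.072$.

## 5 Conclusion

We determined how the angle between two inputs evolves with depth in the infinite-width model (1), at every fan-in. We also found the limit of the normalized NTK away from the critical point. These results concern kernels at initialization, and we have not analyzed the training of finite networks.

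Three questions remain open: 1) What is the limit of $\Theta_L/L$ at $k_c$? 2) How does the angle behave at polynomial width when $k\le k_c$? 3) Does a threshold persist with biases or normalization layers?

## A Proofs

### A.1 Notation and two inequalities

Write $Z=(Z^1,Z^2)$ for the pre-activations at $x,x'$, and $X=(X^1,X^2)$ for the activations. Put

$$
S=\frac{Z^1+Z^2}2,\qquad D=\frac{Z^1-Z^2}2,\qquad h(Z)=(Z^1Z^2)_-=(D^2-S^2)_+ ,
$$

and $\varepsilon_l^2=\mathbb ED_l^2=\sin^2(\theta_l/2)$. A unit is *split* if $|S|<|D|$. The law of $(Z,T)$ is invariant under $Z\mapsto-Z$ and under swapping $Z^1$ and $Z^2$.

Almost surely, $T=0$ whenever a coordinate of $Z$ vanishes. Equations (1) and (2) therefore give

$$
\Sigma_{l+1}=\Sigma_l+\mathbb Eh(Z_l),\qquad \varepsilon_{l+1}^2=\varepsilon_l^2-\tfrac12\mathbb Eh(Z_l), \tag{3}
$$

$$
\Theta_{l+1}=\Theta_l+\Sigma_{l+1}-\mathbb E[T_l;\text{ split}]. \tag{4}
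$$

In particular, $\varepsilon_l$ is nonincreasing and $0\le\Theta_l\le l$.

Lower-case letters denote values after the ReLU:
$$
s=\tfrac12(X^1+X^2),\qquad d=\tfrac12(X^1-X^2),\qquad t=T\,\mathbb 1\{Z^1,Z^2>0\}.
$$
Thus $|d|\le s$. A subscript $i$ refers to the $i$-th parent. Constants $c,C$ do not depend on the layer, and $C_K$ denotes a quantity bounded by $C^K$.

For $y_i\ge0$ and $2<\nu\le3$, expansion around the largest term gives

$$
\Big(\sum_iy_i\Big)^\nu\le\sum_iy_i^\nu+C_K\sum_{i\ne j}y_i^{\nu-1}y_j. \tag{5}
$$

Let $W=1+\sum_i|w_i|$. For fixed reals $s_i$ with $s_*=\max|s_i|>0$, every real $u$ and every $b>0$,

$$
\mathbb E_w\Big[W^3\,\mathbb 1\Big\{\Big|u-\sum_iw_is_i\Big|\le bW\Big\}\Big]\le C_K\min(1,b/s_*). \tag{6}
$$

To see this, suppose $|s_1|=s_*$, condition on $w_2,\dots,w_K$, and put $W'=W-|w_1|$. On $\{m-1\le|w_1|<m\}$ we have $W\le(m+1)W'$, and the event has probability at most $Ce^{-cm}(m+1)W'b/s_*$. Sum over $m$ and average over $W'$.

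### A.2 The cascade above the threshold

In A.2–A.5 we assume $k>k_c$. Then $\lambda(\nu)<1$ for all $\nu\in(2,3]$ close enough to $2$. Fix such a $\nu$.

**Lemma 1:** *We have $\sup_l\mathbb E|Z_l^1|^\nu<\infty$, and $M_j\to M$ with $\mathbb EM=1$, $\mathbb EM^{\nu/2}<\infty$ and $\mathbb P(M>0)=2p$. There is $\alpha>0$, independent of $\nu$, such that*
$$
\sup_l\mathbb E\big[|Z_l^1|^{-\alpha};\,Z_l^1\ne0\big]<\infty .
$$

**Proof:** By (5), $\mathbb E|Z_{l+1}^1|^\nu\le\lambda(\nu)\mathbb E|Z_l^1|^\nu+C$. So these moments are bounded, and $M_j$ converges in $L^{\nu/2}$.

The probabilities $p_l=\mathbb P(Z^1_l>0)$ satisfy $2p_{l+1}=1-g(1-p_l)$ and decrease to $p$. Since $M\overset d=\sum_i\chi_iw_i^2M^{(i)}$, the positive number $\mathbb P(M>0)/2$ is a fixed point of the same map, so it equals $p$. Thus $Z_l^1$ converges in law and its atom at zero converges to that of the limit. It follows that

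$$
\lim_{u\downarrow0}\sup_l\mathbb P(0<|Z_l^1|\le u)=0. \tag{7}
$$

Strict concavity of the map gives $g'(1-p)/2<1$. Choose $\alpha\in(0,1)$ with $\frac12g'(1-p)\mathbb E|w|^{-\alpha}<1$, and let $n_l$ be the negative moment in the statement.

If at least two parents are active, we integrate over the weight of the largest one. Since $f$ is bounded, this bounds $\mathbb E_w|Z^1_{l+1}|^{-\alpha}$ by $C(X^1_iX^1_j)^{-\alpha/2}$ for two active parents $i\neq j$. Treating the case of one active parent separately,

$$
n_{l+1}\le\tfrac12g'(1-p)\,\mathbb E|w|^{-\alpha}\,n_l+C\Big(\mathbb E\big[|Z_l^1|^{-\alpha/2};Z_l^1\ne0\big]\Big)^2 .
$$

The last expectation is at most $u^{-\alpha/2}+\sqrt{n_l\,\mathbb P(0<|Z_l^1|\le u)}$. By (7), a small fixed $u$ gives $n_{l+1}\le c'n_l+C$ with $c'<1$. ∎

From now on we also take $\nu-2<\alpha$. Lemma 1 implies $\mathbb E[s^{-\alpha};s>0]\le C$, and hence $\mathbb P(0<s\le u)\le Cu^\alpha$.

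Let $\mathcal L$ map the law of $(y,t)\in\mathbb R^2\times[0,\infty)$ to the law of $\big(\sum_i\chi_iw_iy_i,\ \sum_i\chi_iw_i^2t_i\big)$, formed from independent copies.

**Lemma 2:** *Let $\mathcal P_l$ be laws that are symmetric in $y$, with $\mathbb E(|y|^\nu+t^{\nu/2})$ bounded. Suppose that the Prokhorov distance between $\mathcal P_{l+1}$ and $\mathcal L\mathcal P_l$ tends to zero. Then every subsequential limit is the law of $(\sqrt M\,G,\tau M)$, where $\tau\ge0$ and $G$ is a centered Gaussian vector independent of $M$.*

**Proof:** Let $\mathcal P$ be such a limit. By tightness and weak continuity of $\mathcal L$, for each $j$ we have $\mathcal P=\mathcal L^j\mathcal P^{(j)}$ for some subsequential limit $\mathcal P^{(j)}$. The map $\mathcal L$ preserves the covariance of $y$ and the mean $\tau$ of $t$, so these do not depend on $j$.

Hence $\mathcal P$ is the law of $\big(\sum_{|v|=j}P_vy_v,\ \sum_{|v|=j}P_v^2t_v\big)$, with $(y_v,t_v)$ drawn independently from $\mathcal P^{(j)}$. As $j\to\infty$, we have $\sum P_v^2\to M$ and $\sum|P_v|^\nu\to0$ in probability.

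Condition on the $P_v$. Lyapunov's central limit theorem applies to the first sum. The centered second sum has $\nu/2$-th moment at most $C\sum|P_v|^\nu$, by the von Bahr–Esseen inequality. ∎

### A.3 The angle tends to zero subexponentially

**Lemma 3:** *We have $\varepsilon_l\to0$, $\mathbb P(\text{split at layer }l)\to0$, and $\varepsilon_l^{1/l}\to1$.*

**Proof:** Checking signs gives $|X-\mathbb 1\{S>0\}Z|^2\le h(Z)$. For $l\ge1$, almost surely $S=0$ only when $Z=0$, so $w\mathbb 1\{S>0\}Z\overset d=w\chi Z$. By (3), $\mathbb Eh(Z_l)\to0$. Lemma 2 therefore applies to the laws of $(Z_l,0)$.

If $\lim\Sigma_l<1$, the limiting Gaussian is nondegenerate, so the limit law has $\mathbb Eh>0$. This contradicts Fatou's lemma. Thus $\varepsilon_l\to0$. A split implies $0<|Z^1|<2|D|$, so its probability tends to zero by (7).

Consequently, for fixed $j$ and $l\to\infty$, the law of $D_{l+j}$ is within $o(1)$ in total variation of the law of $\sum_{|v|=j}P_vD_l^{(v)}$.

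Choose $m_0>0$ such that $\beta:=\mathbb P(M>m_0)/24>0$. Suppose that $\mathbb P(|D_l|\ge u)\ge\beta$. Given the $P_v$, the sum $\sum P_v^2\mathbb 1\{|D_l^{(v)}|\ge u\}$ has mean at least $\beta M_j$ and variance at most $\sum P_v^4$. The latter tends to zero in probability. So
$$
\sum_{|v|=j}P_v^2\big(D_l^{(v)}\big)^2\ge \beta m_0u^2/2
$$
with probability at least $24\beta-o_j(1)$, uniformly in $l$ and $u$.

By the Paley–Zygmund inequality, the square of a sum with independent fair signs is at least half its mean with probability at least $1/12$. Put $c_0=\sqrt{\beta m_0}/2$. For each large $j$ and all $l\ge l_0(j)$, we obtain

$$
\mathbb P(|D_l|\ge u)\ge\beta\quad\Longrightarrow\quad\mathbb P(|D_{l+j}|\ge c_0u)\ge\beta .
$$

By induction on $l$, almost surely $D_l\ne0$ whenever $Z^1_l\ne0$. Since $2p>\beta$, the hypothesis holds at $l_0$ for some $u>0$. Iterating and using monotonicity gives $\liminf\varepsilon_l^{1/l}\ge c_0^{1/j}$. Now let $j\to\infty$. ∎

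### A.4 A density bound

Put $\kappa_l=\varepsilon_l/\sqrt{l+1}$. For a unit in layer $l$ define

$$
R=|D|+\kappa_l\sqrt T,\qquad r=|d|+\kappa_l\sqrt t,\qquad a=s+r,\qquad H=r^{\nu+1}/a ,
$$

with $H=0$ when $a=0$. Note that $\mathbb ER^2\le4\varepsilon_l^2$, and that $a>0$ exactly when $s>0$.

**Lemma 4:** *We have $\varepsilon_{l+1}/\varepsilon_l\to1$ and $\mathbb ER_l^\nu\le C\varepsilon_l^\nu$. For every $\beta\in(0,1)$, we have $\mathbb EH^\beta\le C_\beta\,\varepsilon_l^{(\nu+1)\beta}$.*

**Proof:** For an interval $I$, let $\phi(u;I)=\operatorname{dist}(u,I^c)^\nu$. Associate with a unit the intervals $I=[S-R,S+R]$ and $I^+=[s-r,s+r]$. Define
$$
m_l=\mathbb ER_l^\nu,\qquad Q_l=\sup_u\mathbb E\,\phi(u;I_l).
$$

*Step 1: the ReLU cuts intervals.* Let $I^-$ be the interval $I^+$ of the state $(-Z,T)$. Ignoring intervals of length zero, $I^+$ and $-I^-$ are subintervals of $I$ with disjoint interiors. Indeed, if $Z^1Z^2>0$, one of them is $I$ and the other is a point. Otherwise they are the positive and negative parts of the segment between $Z^1$ and $Z^2$.

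By symmetry,

$$
\mathbb E\phi(u;I^+)+\mathbb E\phi(-u;I^+)\le Q_l,\qquad \mathbb Er^\nu\le m_l/2. \tag{8}
$$

Since $w$ is symmetric, this gives

$$
\sup_u\mathbb E\phi(u;wI^+)\le\tfrac12\mathbb E|w|^\nu\,Q_l. \tag{9}
$$

Also $\int\phi(u;I^+)\,du=2r^{\nu+1}/(\nu+1)$ and $I^+\subset[-a,a]$. Integrating (8) yields $\mathbb E[r^{\nu+1};a\le u]\le CQ_lu$. By Hölder's inequality,

$$
\mathbb E[H^\beta;\ u/2<a\le u]\le(CQ_l)^\beta\,\mathbb P(u/2<a\le u)^{1-\beta}. \tag{10}
$$

*Step 2: one layer contracts.* Equations (1) and (2) give

$$
R_{l+1}\le\sum_i|w_i|r_i+\sigma\kappa_l\sum_is_i. \tag{11}
$$

By (5), (8) and Lemma 1, there is $\lambda_1\in(\lambda(\nu),1)$ with

$$
m_{l+1}\le\lambda_1m_l+C\varepsilon_l^\nu. \tag{12}
$$

Let $i$ be a parent with the largest radius $r_*$, and let $r_{**}$ be the second largest radius, or zero if $K=1$. Write the right side of (11) as $|w_i|r_i+e$. The mean value theorem gives

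$$
\phi(u;I_{l+1})\le\phi\Big(u-\sum_{j\ne i}w_js_j;\ w_iI_i^+\Big)+\nu\,e\,(|w_i|r_i+e)^{\nu-1}\,\mathbb 1\{|u-S_{l+1}|\le|w_i|r_i+e\}.
$$

Bound the first term by its sum over all $i$. Each shift is independent of $w_iI_i^+$, so by (9) the expectation of that sum is at most $\lambda(\nu)Q_l$.

Put $b=r_*+\kappa_ls_*$. By (6), the weight average of the second term is at most $C_K\,b^\nu(r_{**}+\kappa_ls_*)/\max_ja_j$. Separating the cases $r_*\ge\kappa_ls_*$ and $r_*<\kappa_ls_*$ bounds this by

$$
C_K\Big(\sum_{i\ne j}H_i^{\nu/(\nu+1)}H_j^{1/(\nu+1)}+\kappa_l\sum_ir_i^\nu+\kappa_l^{\nu+1}\sum_is_i^\nu\Big). \tag{13}
$$

Let $\beta$ be $\nu/(\nu+1)$ or $1/(\nu+1)$. Sum (10) over the dyadic scales below a number $u_0$, using $\mathbb P(0<a\le u)\le Cu^\alpha$. This gives

$$
\mathbb EH^\beta\le u_0^{-\beta}m_l^{(\nu+1)\beta/\nu}+CQ_l^\beta\,u_0^{\alpha(1-\beta)} .
$$

For any $\delta>0$, a small enough $u_0$ makes the product of the two expectations at most $\delta Q_l+C_\delta m_l^{(\nu+1)/\nu}$. Since the parents are independent, taking $\delta$ small in (13) yields

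$$
Q_{l+1}\le\lambda_1Q_l+C(m_l+\varepsilon_l^\nu)^{(\nu+1)/\nu}. \tag{14}
$$

*Step 3: closing the induction.* Choose $b_0>1$ with $\lambda_1b_0^{\nu+1}<1$. Call $l$ *regular* if $\varepsilon_j\le b_0^{l-j}\varepsilon_l$ for all $j\le l$. Lemma 3 gives $b_0^l\varepsilon_l\to\infty$, so infinitely many $l$ are regular.

At a regular $l$, iterating (12) and (14) gives $m_l\le C\varepsilon_l^\nu$ and $Q_l\le C\varepsilon_l^{\nu+1}$. Since $h(Z)\le2|D|(R-|S|)_+$,
$$
\mathbb Eh(Z_l)\le2\varepsilon_lQ_l^{1/\nu}\le C\varepsilon_l^{2+1/\nu}.
$$
By (3) and $\varepsilon_l\to0$, the successor of a large regular $l$ is regular. So these bounds hold for all large $l$, and $\varepsilon_{l+1}/\varepsilon_l\to1$.

Finally, sum (10) over all dyadic scales. The series converges because $\mathbb P(0<a\le u)\le Cu^\alpha$ and $\mathbb Ea^2\le C$. ∎

### A.5 Proof of Theorem 1(a)

Rescale the parents by $\hat d_i=d_i/\varepsilon_l$ and $\hat t_i=t_i/(l+1)$. Write $s_w=\sum w_is_i$, $\hat d_w=\sum w_i\hat d_i$ and $\hat t_w=\sum w_i^2\hat t_i$. Let $\mathcal E$ be the event that at least two of the $s_i$ are nonzero, and define

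$$
\Psi_\varepsilon=\frac{\mathbb 1_{\mathcal E}}\varepsilon\,\mathbb E_w\Big(\hat d_w^2-\frac{s_w^2}{\varepsilon^2}\Big)_+,\qquad
\Psi'_\varepsilon=\frac{\mathbb 1_{\mathcal E}}\varepsilon\,\mathbb E_w\big[\hat t_w;\ |s_w|<\varepsilon|\hat d_w|\big].
$$

Outside $\mathcal E$ the child cannot split, because $|d_i|\le s_i$. The first summand of (2) is uniformly integrable, and splits have vanishing probability. Hence

$$
\mathbb Eh(Z_{l+1})=\varepsilon_l^3\,\mathbb E\Psi_{\varepsilon_l},\qquad
\mathbb E[T_{l+1};\text{ split}]=(l+1)\varepsilon_l\,\mathbb E\Psi'_{\varepsilon_l}+o(1). \tag{15}
$$

*Limit of the parents.* Pass to a subsequence along which $\Theta_l/l\to\tau$. By Lemmas 3 and 4, the laws of $\big((S_l,D_l/\varepsilon_l),\,T_l/(l+1)\big)$ satisfy the hypotheses of Lemma 2. The covariance of the first pair tends to the identity. Therefore

$$
(s,\hat d,\hat t)\Rightarrow\mathbb 1\{G_1>0\}\,\big(\sqrt MG_1,\ \sqrt MG_2,\ \tau M\big), \tag{16}
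$$

where $G_1,G_2$ are independent standard Gaussians. By (7), the indicator of $s\neq0$ converges jointly with these variables.

*Pointwise convergence.* Suppose that the parent values converge, with $s_1\ne0$ in the limit, and that $\varepsilon\to0$. Substitute $w_1=(\varepsilon u-\sum_{j>1}w_js_j)/s_1$. The Jacobian cancels the factor $1/\varepsilon$, and
$$
\hat d_w=\tilde d+\varepsilon u\hat d_1/s_1,\qquad \tilde d=\sum_{j>1}w_j(\hat d_j-s_j\hat d_1/s_1).
$$
For small $\varepsilon$, both integrands vanish unless $|u|\le2|\tilde d|$, and they are bounded by a polynomial in $|w_2|,\dots,|w_K|$. Continuity of $f$ and dominated convergence give limits $\Psi_0,\Psi_0'$ that depend only on the limiting parent values.

*Uniform integrability.* By (6),
$$
\Psi_{\varepsilon_l}+\Psi'_{\varepsilon_l}\le C_K\sum_{i\ne j}\frac{(r_i/\varepsilon_l)^3}{\max(a_i,a_j)}\,\mathbb 1\{a_i,a_j>0\}.
$$
Choose $\beta\in(3/(\nu+1),1)$, and raise a summand to the power $\beta(\nu+1)/3>1$. The result is at most
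$$
(H_i/\varepsilon_l^{\nu+1})^\beta\,a_j^{-\beta(\nu-2)/3}\,\mathbb 1\{a_j>0\}.
$$
Its expectation is bounded, by independence and Lemmas 1 and 4. Thus $\mathbb E\Psi_{\varepsilon_l}\to\mathbb E\Psi_0$ and $\mathbb E\Psi'_{\varepsilon_l}\to\mathbb E\Psi'_0$.

*Evaluation.* Now draw the parents exactly from the limit law in (16), and let $\varepsilon\to0$. The same uniform integrability holds, because $H/\varepsilon^{\nu+1}\le CM^{\nu/2}(1+|G_2|)^{\nu+1}/|G_1|$. So this model has the same limits $\mathbb E\Psi_0$ and $\mathbb E\Psi'_0$.

By symmetry of the weights, we may replace $\mathbb 1\{G_1>0\}$ by an independent coin $\chi$. Put $M'=\sum_i\chi_iw_i^2M^{(i)}$. Given all $\chi_i,w_i,M^{(i)}$, the pair $(s_w,\hat d_w)$ is Gaussian with covariance $M'I$, and $\hat t_w=\tau M'$. Moreover,
$$
\mathbb E[M';\mathcal E]=1-\tfrac{\sigma^2}2\,\mathbb E\big[K(1-p)^{K-1}\big]=1-q .
$$
It follows that

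$$
\mathbb E\Psi_0=(1-q)\frac{4\,\mathbb E|G_2|^3}{3\sqrt{2\pi}}=\frac{8(1-q)}{3\pi},\qquad
\mathbb E\Psi'_0=\tau(1-q)\frac{2\,\mathbb E|G_2|}{\sqrt{2\pi}}=\frac{2\tau(1-q)}\pi .
$$

*Conclusion.* Every subsequence has a further subsequence of the above kind. So (3) and (15) give $1/\varepsilon_{l+1}-1/\varepsilon_l\to2(1-q)/(3\pi)$, and hence
$$
\theta_l\sim2\varepsilon_l\sim\frac{3\pi}{(1-q)l}.
$$
Then (15) gives $\mathbb E[T_{l+1};\text{split}]=3\Theta_l/l+o(1)$. In particular the increments of $\Theta_l$ are bounded, and (4) becomes
$$
\Theta_{l+1}=\Theta_l+1-3\Theta_l/l+o(1).
$$
The difference $e_l=\Theta_l-l/4$ satisfies $e_{l+1}=(1-3/l)e_l+o(1)$, so $e_l=o(l)$. ∎

### A.6 Dominant paths and proof of Theorem 1(c)

Let $\mathbb P^*$ give weights the tilted density $u^2f(u)/\sigma^2$. Then $\mathbb E^*\log|w|=\frac12\log(k_c/k)$.

The expectation of a sum over paths of length $j$ is $k^j$ times the expectation for one distinguished path. Along that path the fan-ins are size-biased, and the side subtrees are independent.

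**Lemma 5:** *Let $\mu$ be a finite signed measure on the sphere such that $G\mapsto\int(G\cdot x)_+\,d\mu(x)$ is not identically zero. For every large $b$ there is $c>0$ such that, for all $L$,*
$$
\iint\Sigma_{L+1}\,d\mu\,d\mu\ \ge\ c\,\mathbb P^*\Big(\sum_{i\le m}\log|w_i|\ge m^{1/3}-b\ \text{ for all }m\le L\Big).
$$

**Proof:** Normalize $|\mu|$ to be a probability measure. Write $\|\cdot\|$ for the norm of $L^2(|\mu|)$, and $\mu(F)=\int F\,d\mu$. The left side equals $2\,\mathbb E[\mu(X_L)^2]$.

Along a path from a leaf to the root, let $\Pi_m=w_1\cdots w_m$. Let $N_m$ be the sum of $|w|\,\|X\|$ over the other parents of its $m$-th unit. Put $B=\sum_{m\ge1}bm^2e^{b-m^{1/3}}$. Call the path *dominant* if $|\mu(X_0)|\ge3B$ and, for all $m\le L$,
$$
w_m>0,\qquad \Pi_m\ge e^{m^{1/3}-b},\qquad N_m\le bm^2 .
$$

The ReLU is $1$-Lipschitz and fixes nonnegative functions. So on a dominant path,
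$$
\|X_m/\Pi_m-X_0\|\le\sum_{i\le m}N_i/\Pi_i\le B .
$$
This gives $|\mu(X_L)|\ge2B\Pi_L$. It also gives $\|w_mX_{m-1}\|\ge2B\Pi_m>N_m$. A dominant path thus follows the strictly largest incoming term at each unit, so there is at most one.

Summing over paths, and using $k\sigma^2/2=1$,
$$
\mathbb E[\mu(X_L)^2]\ge4B^2\,\mathbb P\big(|\mu(X_0)|\ge3B\big)\,\prod_{m\le L}\mathbb P(N_m\le bm^2)\cdot\mathbb P^*\big(|\Pi_m|\ge e^{m^{1/3}-b}\text{ for all }m\le L\big).
$$
The first probability is positive, by homogeneity and continuity in $G$. Since $\mathbb EN_m\le C$, the product is at least $1/2$ for large $b$. ∎

**Proof of Theorem 1(c):** Since $\lambda'(2)>0$, there is $\eta\in(0,1)$ with $\lambda_0:=\lambda(2-\eta)<1$. Subadditivity gives

$$
\mathbb E|Z_l^1|^{2-\eta}=C\,\mathbb EM_l^{1-\eta/2}\le C\lambda_0^l. \tag{17}
$$

The diagonal terms in the expansion of $Z^1_{l+1}Z^2_{l+1}$ are nonnegative. Therefore
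$$
\mathbb Eh(Z_{l+1})\le\mathbb E\sum_{i\ne j}|w_iw_j|X_i^1X_j^2\le C\lambda_0^l .
$$
By (3), $\Sigma_L$ converges uniformly and exponentially fast. Equation (3) also gives $\mathbb E(Z_L(x)-Z_L(x'))^2\le|x-x'|^2$, so the limit is continuous.

Write $\Theta_L=\sum_{m<L}\Theta_{L,m}$, where $\Theta_{L,m}$ comes from the weights between layers $m$ and $m+1$. Unroll (2) along a distinguished path. By symmetry, each condition that both pre-activations are positive can be replaced by a factor $1/2$ and the condition that their product is positive. This gives

$$
\Theta_{L,m}=\mathbb E\big[(Z_m^1Z_m^2)_+;\ Y_i^1Y_i^2>0\text{ for }m<i<L\big],\qquad Y_m=Z_m,\quad Y_i=w_iY_{i-1}+F_i .
$$

Here $w_{m+1}$ has the original law, the later weights have the tilted law, and $F_i\in\mathbb R^2$ is the input from the other parents. All of these are independent of each other and of $Z_m$.

Put $B=\sum_{i>m}|F_i|/|w_{m+1}\cdots w_i|$. Since $\mathbb E^*|w|^{-\eta}=\lambda_0<1$, we have $\mathbb EB^\eta\le C$. If $Z_m^1Z_m^2>0$ and $B<\min(|Z_m^1|,|Z_m^2|)$, all the sign conditions hold. Markov's inequality and (17) give
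$$
0\le\Sigma_{m+1}-\Theta_{L,m}\le\mathbb EB^\eta\cdot\mathbb E\max(|Z^1_m|,|Z^2_m|)^{2-\eta}\le C\lambda_0^m .
$$
Summing over $m$ proves $|\Theta_L-L\Sigma_\infty|\le C$.

The walk in Lemma 5 has positive drift. For large $b$ the probability there is bounded below, so $\iint\Sigma_\infty\,d\mu\,d\mu>0$. Taking $\mu=\delta_x-\delta_{x'}$ gives $\Sigma_\infty(x,x')<1$.

On a compact subset of the hemisphere $\{x_1>0\}$, write $x=x_1(1,u)$. Then $(G\cdot x)_+$ is $x_1$ times the ReLU of an affine function of $u$, and such functions span a dense subspace of the continuous functions. Lemma 5 therefore applies to every nonzero $\mu$ on this set. Universality follows from the Hahn–Banach theorem. ∎

### A.7 Proof of Theorem 1(b)

We use two published results.

- **Pemantle and Peres (1995, Theorem 3.2).** Consider a centered random walk with finite positive variance, and an increasing positive sequence $b_m$ with $\sum b_mm^{-3/2}<\infty$. There is $m_0$ such that the walk is at least $b_m$ for all $m_0\le m\le L$ with probability at least $cL^{-1/2}$.
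- **Hu and Shi (2009, Theorem 1.5).** Consider a supercritical branching random walk with displacements $U$ such that $\mathbb E\sum e^{-U}=1$ and $\mathbb E\sum Ue^{-U}=0$. Assume that for some $\delta>0$ the offspring number has a finite $(1+\delta)$-th moment and $\mathbb E\sum(e^{-(1+\delta)U}+e^{\delta U})<\infty$. Then its additive martingale satisfies $\mathbb EM_l^\beta=l^{-\beta/2+o(1)}$ for $\beta\in(0,1)$.

At $k=k_c$, the second result applies to the edges with $\chi=1$ and $U=-\log w^2$. So in layer $l$,

$$
\mathbb Es^\eta\cdot\mathbb Es^{2-\eta}\le l^{-1/2+o(1)}\qquad(0<\eta<1). \tag{18}
$$

**Lower bound.** Apply Lemma 5 with $\mu=\delta_x-\delta_{x'}$, and the first result with $b_m=m^{1/3}$. By Harris's inequality, the conditions for $m<m_0$ cost only a constant factor. Thus $\varepsilon_L^2\ge cL^{-1/2}$.

**Upper bound.** Fix $\gamma\in(0,1/2)$. We show that $\varepsilon_l^2\le Cl^{-\gamma}$.

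*Step 1: a test function.* Under $\mathbb P^*$, the variable $\zeta=\log w^2$ is centered and has all moments. Let $v^2$ be its variance, and put $\omega=4/v$ and $\delta=(1/2-\gamma)/(2\omega)$. Define
$$
\varphi(\xi)=\xi+\delta(2-e^{-\omega\xi})\qquad(\xi\ge0).
$$
Extend $\varphi$ to a smooth increasing concave function on $\mathbb R$ whose first three derivatives are bounded. For $\xi\ge0$,

$$
\mathcal D\varphi:=\tfrac{v^2}2\varphi''-\tfrac\xi2\varphi'+\gamma\varphi\ \le\ -8\delta e^{-\omega\xi}-(\tfrac12-\gamma)\xi+\delta\ \le\ -c(1+\xi).
$$

By continuity, there is $\xi_0>0$ such that $\mathcal D\varphi\le-c(1+|\xi|)$ and $\varphi\ge\delta/2$ for $\xi\ge-\xi_0$.

Let $U_l(y)=l^\gamma\varphi(y/\sqrt l)$. For $\xi=y/\sqrt l\ge-\xi_0$ and large $l$, Taylor's theorem gives

$$
\mathbb E^*U_{l+1}(y+\zeta)-U_l(y)=l^{\gamma-1}\Big(\mathcal D\varphi(\xi)+O\big((1+|\xi|)l^{-1/2}\big)\Big)\le0. \tag{19}
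$$

In this subsection, write $|Z|^2=S^2+D^2$ and $|X|^2=s^2+d^2$. Define
$$
J_l=2\,\mathbb E\big[d^2\,U_l(\log|X_l|^2)\big],
$$
with the integrand equal to zero when $X_l=0$. Since $d^2\le|X|^2$, states with $\log|X|^2<-\xi_0\sqrt l$ contribute $O(e^{-c\sqrt l})$ to the expressions below. The same holds for $Z$. We omit these summable errors.

*Step 2: the increment.* The values of $d^2$ for $Z$ and $-Z$ add up to $D^2-h(Z)/2$, and the ReLU does not increase the norm. Hence

$$
J_{l+1}\le\mathbb E\big[D_{l+1}^2U_{l+1}(\log|Z_{l+1}|^2)\big]-cl^\gamma\,\mathbb Eh(Z_{l+1}). \tag{20}
$$

Condition on $K$ and all $|w_i|,s_i,|d_i|$. By the two symmetries in A.1, the signs of the $w_is_i$ and $w_id_i$ are independent fair coins. The fourth moment formula for such sums gives, for each $i$ and whenever the denominator is nonzero,
$$
\frac{\mathbb E\big[D_{l+1}^2|Z_{l+1}|^2\big]}{\mathbb ED_{l+1}^2}\le w_i^2|X_i|^2+5\sum_{j\ne i}w_j^2|X_j|^2 .
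$$

Apply Jensen's inequality to the concave function $U_{l+1}\circ\log$, under the conditional law tilted by $D_{l+1}^2$. Then use $\mathbb ED_{l+1}^2=\sum_iw_i^2d_i^2$, the bound $U_{l+1}'\le Cl^{\gamma-1/2}$, and (19). With (20), this gives

$$
J_{l+1}-J_l\le l^{\gamma-1/2}\,\mathbb E\big[C\,\Gamma-c\sqrt l\,h(Z_{l+1})\big], \tag{21}
$$

where
$$
\Gamma=\sum_iw_i^2d_i^2\log\Big(1+\frac{5\sum_{j\ne i}w_j^2|X_j|^2}{w_i^2|X_i|^2}\Big).
$$

*Step 3: comparing the two terms.* Now condition only on $K$ and all $s_i,|d_i|$, ordered so that $s_1\ge s_2\ge\cdots$. If fewer than two $s_i$ are nonzero, then $\Gamma=0$. Otherwise put
$$
\Delta=\max\big(|d_1|s_2/s_1,\ |d_2|,\dots,|d_K|\big)\le s_2 .
$$
Use $\log(1+u)\le u$ for $i=1$, and $\log(1+u)\le C_\eta u^{\eta/2}$ for $i\ge2$. The conditional expectation satisfies

$$
\mathbb E\Gamma\le C_K\,\Delta^{2-\eta}s_1^\eta. \tag{22}
$$

With probability at least $c^K$, all $|w_j|$ with $j\ge2$ lie in $[1/8,1/4]$, and $N=\sum_{j\ge2}w_js_j$ satisfies $s_2/8\le|N|\le s_2/2$. To see this, choose the signs for $j\ge3$ greedily so that their sum has magnitude at most $s_2/4$, and give $w_2$ the sign of that sum.

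Given these weights, the condition $|w_1s_1+N|\le\Delta/32$ describes a subinterval of $[-1,1]$ of length $\Delta/(16s_1)$. By Assumption 2, its probability is at least $c(\Delta/s_1)^2$. On it $|w_1|\ge s_2/(16s_1)$, so $\max_i|w_id_i|\ge\Delta/16$.

The signs of the $d_i$ are still independent fair coins. So $|D_{l+1}|\ge\Delta/16$ with conditional probability at least $1/2$, while $|S_{l+1}|\le\Delta/32$. Therefore

$$
\mathbb Eh(Z_{l+1})\ge c^K\Delta^4/s_1^2. \tag{23}
$$

By (22) and (23), the conditional expectation of the bracket in (21) can be positive only if $\Delta\le C_Ks_1l^{-1/(4+2\eta)}$. In that case, using $\Delta^{2-\eta}\le s_2^\eta\Delta^{2-2\eta}$, it is at most
$$
C_K\,s_2^\eta s_1^{2-\eta}\,l^{-(1-\eta)/(2+\eta)} .
$$

Sum over ordered pairs of parents and apply (18):
$$
J_{l+1}-J_l\le l^{\gamma-1-(1-\eta)/(2+\eta)+o(1)} .
$$
For small $\eta$ this is summable, so $J_l$ is bounded above. Since $J_l\ge\frac\delta2l^\gamma\varepsilon_{l+1}^2-o(1)$, we get $\varepsilon_l^2\le Cl^{-\gamma}$. Together with the lower bound, this proves $\theta_L=L^{-1/4+o(1)}$. ∎

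### A.8 Proof of Proposition 1

**(a)** Let $\mathcal T$ map the law of the pair $X_l$ to the law of $X_{l+1}$. It is nonexpansive in the Wasserstein distance $W_2$. Indeed, couple the parents optimally and use the same fan-in and weights. The weighted sum doubles the mean squared distance. By symmetry of the weights, the ReLU then at least halves it, because
$$
|z_+-z'_+|^2+|z_--z'_-|^2\le|z-z'|^2 .
$$

Let $\hat{\mathcal P}_l$ be the empirical law of the activation pairs in layer $l$. Given layer $l$, the next layer is an independent sample of size $n$ from $\mathcal T\hat{\mathcal P}_l$. So the distance from $\hat{\mathcal P}_L$ to the law of $X_L$ is at most the sum of the $L+1$ sampling errors.

Stop when the empirical second moment of either coordinate first exceeds $1$. Up to that time, (5) and $\lambda(\nu)<1$ bound the expected $\nu$-th moments uniformly.

For a law on $\mathbb R^2$ with $\nu$-th moment $m$, where $2<\nu\le3$, the mean squared sampling error in $W_2$ is at most $Cm^{2/\nu}n^{-(\nu-2)/\nu}$ (Fournier and Guillin, 2015, Theorem 1). So the stopped sum of errors has mean at most $CLn^{-(\nu-2)/(2\nu)}$.

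For large $b$, this sum is at most $L^{-3}$ with probability tending to one. On that event the process never stops, since the limiting second moments equal $1/2$. The cosine of the empirical angle is then $\Sigma_{L+1}+O(L^{-3})$, and Theorem 1(a) gives the claim.

**(b)** Take $\eta$ and $\lambda_0<1$ as in A.6. Averaging over the weight signs gives $\mathbb E|\sum_iw_iX_i|^{2-\eta}\le\mathbb E\sum_i|w_iX_i|^{2-\eta}$. By induction, every unit in layer $L$ satisfies $\mathbb EX^{2-\eta}\le C\lambda_0^L$. Subadditivity now gives
$$
\mathbb E\Big(\tfrac2n\|\mathbf X_L(x)\|^2\Big)^{1-\eta/2}\le Cn^{\eta/2}\lambda_0^L .
$$
This tends to zero when $n\le e^{cL}$ and $c$ is small enough. ∎
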